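# Private Cooperative Actor-Critic via Noisy TD Error Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperating agents can learn over a network with delays and packet dropouts by pooling their TD errors. The convergence theorem of Figura, Lin, Liu and Gupta for this scheme concerns a biased vector field, gives no rate, and carries no privacy guarantee. We give an algorithm for the same model that converges with probability one to the stationary points of the true team objective, with arbitrary bounded local critics. After $T$ epochs its average stationarity gap is $\tilde O(T^{-1/3})$. At that time the entire reward function of each of the $N$ agents is protected by concentrated differential privacy with parameter $\rho=4T/(Nh)$, where $h$ is the size of the smallest group of agents connected by secret keys. The resulting error $\tilde O((Nh\rho)^{-1/3})$ does not depend on the number of policy parameters. We prove that it is minimax optimal up to logarithms, even among algorithms with unlimited samples and communication.

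## 1 Introduction

In decentralized cooperative multi-agent reinforcement learning (MARL), agents with different rewards train local policies to maximize their average return. Each agent must learn something about the rewards of the others, which they may not wish to disclose.

Figura, Lin, Liu and Gupta [1] proposed that agents observe only local states and exchange only scalar TD errors. Their main result [1, Theorem 4] asserts that, despite delays and dropouts, the actors converge to stationary points of an ODE driven by the aggregated TD error. This leaves two problems. Local critics bias the ODE, so its stationary points can be the worst available policies. Also, TD errors reveal rewards: with a zero initial critic, the first TD error is the first reward. We remove the bias and determine how much privacy convergence must cost.

### 1.1 Related work

Finite-time analyses of decentralized actor-critic (AC) methods use the global state [2] or the states of a neighborhood [3], and retain a critic approximation error. Chen et al. [2] perturb the shared rewards, but give no differential privacy guarantee. Without privacy, variance-reduced policy gradient attains gradient norm $O(T^{-1/3})$ from $T$ trajectories; see [4, 5].

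Private reinforcement learning has been studied for the reward function in Q-learning [6] and for users who contribute trajectories to policy optimization [7]. The closest bounds for our problem come from private nonconvex optimization, where each agent's return plays the role of one data point. Arora et al. [8] obtain the bounds in Table 1 for $d$ parameters, and Lowy et al. [9] improve the upper bound for small $d$. Neither upper bound decays once $d\ge N^2\rho$. DPZero [10] adds noise to a scalar and replaces $d$ by an effective rank $r$ of the Hessian. These results cover more general losses than ours.

**Table 1.** Stationarity error at privacy level $\rho$. Logarithms are omitted, and $\varepsilon$ in $(\varepsilon,\delta)$ guarantees is written as $\sqrt\rho$.

| Setting | Upper bound | Lower bound | Reference |
|---|---|---|---|
| TD error aggregation | biased, not private | none | [1] |
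| Smooth losses, trusted curator | $(d/(N^2\rho))^{1/3}$ | $(d/(N^2\rho))^{1/2}$ | [8] |
| Effective rank $r$, trusted curator | $(r/(N^2\rho))^{1/4}$ | none | [10] |
| MARL, connected key graph | $(N^2\rho)^{-1/3}$ | $(N^2\rho)^{-1/3}$ | this paper |
| MARL, no keys | $(N\rho)^{-1/3}$ | $(N\rho)^{-1/3}$ | this paper |

### 1.2 Contribution

We strengthen the convergence theorem of [1] in three ways: the limit is stationary for the true objective, there is a rate, and the rewards are provably private. We add a Lipschitz condition on the policy score and drop the requirement of a linear critic. The advance over later work is the dimension-free trade-off between privacy and accuracy, together with a matching lower bound. We know of no earlier matching bounds for this problem.

The algorithm is built from known tools:

- likelihood-ratio gradients for decentralized policies [11];
- recursive momentum [12, 4], with normalized steps to control the importance weights [13];
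- the Gauss–Southwell rule for choosing a block;
- pairwise canceling masks [14, 15].

The lower bound uses the packing method for private algorithms [16, 17]. Its main ingredient is a policy class in which every $\epsilon$-stationary point determines $\tilde\Omega(\epsilon^{-3})$ bits of the reward. The idea of activating one block of parameters at a time comes from the chain constructions of [18].

## 2 Background

### 2.1 Jointly observable multi-agent Markov decision process

We use the model of [1]. The state $s=(s^1,\dots,s^N)$ and action $a=(a^1,\dots,a^N)$ range over finite sets. The transition kernel and the rewards $r^i(s,a,s')$ may couple the agents arbitrarily. Agent $i$ observes only $s^i$, $a^i$ and its own reward. It follows a policy $\pi^i(a^i|s^i;\theta^i)$ with $\theta^i\in\Theta^i$. We write $\pi_\theta$ for the product policy, $d_\theta$ for its stationary distribution, and $\Theta=\prod_i\Theta^i$.

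We use the following consequence of the communication assumption in [1].

**Assumption 1.** There is a known $K$ such that, if the agents keep forwarding what they receive, data broadcast at time $t$ reach every agent by time $t+K$.

### 2.2 Objective

Let $V^i_\theta$ be the value function of agent $i$ with discount factor $\gamma\in[0,1)$. The objective of [1] is $J=\frac1N\sum_iJ^i$, where

$$J^i(\theta)=\mathbb E_{d_\theta}[V^i_\theta(s)]=\frac{\mathbb E_{d_\theta,\pi_\theta}[r^i(s,a,s')]}{1-\gamma}.$$

Write $\nabla_i$ for the gradient in $\theta^i$, and let $\mathcal Y^i(\theta)=\{y:\|y\|\le1,\ \theta^i+y\in\Theta^i\}$. The *stationarity gap* is

$$\chi(\theta)=\max_i\ \max_{y\in\mathcal Y^i(\theta)}\langle\nabla_iJ(\theta),y\rangle .$$

It vanishes exactly at the stationary points of the projected gradient ODE of $J$. At distance at least one from the boundary of $\Theta$, it equals $\max_i\|\nabla_iJ(\theta)\|$.

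### 2.3 Privacy

Two agents are adjacent in the *key graph* if they share a secret source of randomness, as in [15]. This graph may have no edges. An adversary may corrupt some agents, which still follow the algorithm. Its *view* contains all messages, states, actions and actor parameters, and everything the corrupted agents know. Delays and dropouts may depend on the past view.

Let $h$ be the size of the smallest component of the key graph after the corrupted agents are removed. Without keys, $h=1$. With a complete key graph and $f$ corrupted agents, $h=N-f$.

An algorithm run for a fixed time is **$\rho$-private** if, for any two problems that differ only in the reward function and critic of one honest agent, the laws of the view satisfy

$$D_\lambda(P\|P')\le\lambda\rho\qquad\text{for all }\lambda>1 .$$

Here $D_\lambda$ is the Rényi divergence. This is zero-concentrated differential privacy, and we use three facts from [17]:

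1. Privacy parameters add under adaptive composition and do not increase under post-processing.
2. If $k$ agents are changed, the inequality holds with $k^2\rho$ in place of $\rho$.
3. A $\rho$-private algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.

The guarantee protects rewards and critics. States and actions cannot be hidden in general, since one agent's next state may copy those of another.

## 3 Methodology

The algorithm runs in epochs along a single trajectory. Let $R$ and $G$ be the bounds on rewards and scores in Section 4, and fix any integer $\hat\tau\ge1$. Set $B=2R/(1-\gamma)^2$ and

$$\ell_n=\lceil\log_2(n+3)\rceil,\qquad H_n=\hat\tau\ell_n^2,\qquad\beta_n=n^{-2/3},\qquad\alpha_n=\frac{\beta_n}{2GH_n\ell_n^2}.$$

### 3.1 Noisy TD error aggregation

In epoch $n$, the agents follow $\pi_{\theta_n}$ for a rollout of $2H_n$ steps, indexed from zero. Agent $i$ holds its critic $V^i_n$ fixed and computes

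$$\delta^i_t=r^i_{t+1}+\gamma V^i_n(s^i_{t+1})-V^i_n(s^i_t),\qquad X^i_n=\frac1{H_n}\sum_{t=H_n}^{2H_n-1}\Big(V^i_n(s^i_t)+\frac{\delta^i_t}{1-\gamma}\Big).\tag{1}$$

Each summand equals $[r^i_{t+1}+\gamma V^i_n(s^i_{t+1})-\gamma V^i_n(s^i_t)]/(1-\gamma)$. It is bounded by $B$ under the assumptions of Section 4. Its stationary mean is $J^i$ for every critic, so the critic serves only as a control variate.

Agent $i$ then broadcasts

$$\mu^i_n=X^i_n+\nu^i_n+\sum_{j\text{ adjacent to }i}z^{ij}_n.\tag{2}$$

The noise $\nu^i_n\sim\mathcal N(0,NB^2)$ is known only to agent $i$. The mask $z^{ij}_n=-z^{ji}_n\sim\mathcal N(0,N^3B^2)$ is drawn from the key of $i$ and $j$. These draws are independent across agents, edges and epochs.

**Lemma 1.** The aggregate $\bar X_n=\frac1N\sum_i\mu^i_n$ equals $\frac1N\sum_iX^i_n$ plus independent $\mathcal N(0,B^2)$ noise. Moreover, fix the randomness known to the corrupted agents, and change the input $X^j_n$ of one honest agent within $[-B,B]$. The two laws of $(\mu^i_n)_i$ then satisfy $D_\lambda\le4\lambda/(Nh)$.

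*Proof.* The masks cancel in the sum, which gives the first claim.

Suppose $X^j_n$ changes by $\Delta$, where $|\Delta|\le2B$, and let the honest component of $j$ have size $h'\ge h$. We can produce the same change in the messages by shifting the noises and masks instead. Add $\Delta/h'$ to every noise in the component. Then transfer these amounts to $j$ along a spanning tree, which shifts each of $h'-1$ masks by at most $|\Delta|$.

Shifting a Gaussian of variance $v$ by $b$ gives Rényi divergence $\lambda b^2/(2v)$. By independence and data processing,

$$\frac{D_\lambda}{\lambda}\le\frac{\Delta^2}{2h'NB^2}+\frac{(h'-1)\Delta^2}{2N^3B^2}\le\frac2{Nh}+\frac2{N^2}\le\frac4{Nh}.\qquad\square$$

### 3.2 Actor update

In epoch $n$, a single agent $j_n$ moves its parameter. On the rollout, define

$$Z^i_n(\theta^i)=\sum_{t<2H_n}\nabla_i\log\pi^i(a^i_t|s^i_t;\theta^i),\qquad w_n=\prod_{t<2H_n}\frac{\pi_{\theta_{n-1}}(a_t|s_t)}{\pi_{\theta_n}(a_t|s_t)}.$$

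The factors of the other agents cancel, so agent $j_n$ can compute $w_n$ locally. Every agent tracks its gradient by

$$g^i_n=(1-\beta_n)g^i_{n-1}+\bar X_nY^i_n,\qquad Y^i_n=Z^i_n(\theta^i_n)-(1-\beta_n)w_nZ^i_n(\theta^i_{n-1}).\tag{3}$$

**Algorithm 1: Decentralized AC with noisy TD error aggregation.** Start from $\theta_0\in\Theta$ and $g^i_0=0$. For $n=1,2,\dots$, every agent $i$ does the following.

1. **Compute** a maximizer $y^i$ of $\langle g^i_{n-1},y\rangle$ over $\mathcal Y^i(\theta_{n-1})$, and **broadcast** the maximum value. Let $j_n$ be the agent with the largest value. Ties are broken by fixed rules.
2. **Update the actor:** $\theta^i_n=\theta^i_{n-1}+\alpha_ny^i$ if $i=j_n$, and $\theta^i_n=\theta^i_{n-1}$ otherwise.
3. **Act** for $2H_n$ steps and compute (1).
4. **Broadcast** (2), and also $w_n$ if $i=j_n$.
5. **Update** $g^i_n$ by (3).
6. **Update the critic** from local data.

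Each broadcast takes $K$ steps, during which the agents keep following their policies. A packet carries at most $N+1$ real values, compared with $KN$ in the general algorithm of [1].

## 4 Convergence analysis

We make the following assumptions. The proofs for this section are in Appendices B and C.

**Assumption 2.** The critic $V^i_n$ is a function of the local state, determined by the agent's observations before rollout $n$, with $|V^i_n|\le R/(1-\gamma)$.

**Assumption 3.** Each $\pi^i$ is positive and differentiable in $\theta^i$. The score $\nabla_i\log\pi^i$ has norm at most $G$, where $G\ge1$, and is $L$-Lipschitz in $\theta^i$. The state chain is irreducible and aperiodic under every $\pi_\theta$.

**Assumption 4.** The rewards satisfy $|r^i|\le R$.

**Assumption 5.** Each $\Theta^i$ is compact and convex with nonempty interior.

The linear TD critic of [1], with its output clipped, satisfies Assumption 2. The transition matrices $P_\theta$ have a common support and depend continuously on $\theta$. Hence there is an integer $\tau$ such that, for every $\theta$, any two rows of $P_\theta^\tau$ are within $1/2$ in total variation. The algorithm need not know $\tau$.

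The first result takes the place of a convergence theorem for the critic.

**Lemma 2.** Fix the critics and the initial state of rollout $n$. Let $F_n(\theta)$ be the mean of $\frac1N\sum_jX^j_n$ when the rollout follows $\pi_\theta$. Then $\nabla J$ is continuous and, for all $i$ and $\theta$,

$$\|\nabla_iF_n(\theta)-\nabla_iJ(\theta)\|\le b_n:=BG(16H_n+4\tau)2^{-H_n/\tau}.$$

**Theorem 3 (main theorem).** Under Assumptions 1–5, Algorithm 1 has the following properties.

(a) With probability one, $\chi(\theta_n)\to0$. Thus $\theta_n$ converges to the compact set of stationary points of $J$ on $\Theta$.

(b) For every $T\ge1$,

$$\frac1T\sum_{n=1}^T\mathbb E\chi(\theta_n)\le C\,\frac{\ln^{3/2}(2N)\,\ln^4(T+1)}{T^{1/3}}.$$

The constant $C$ depends only on $B,G,L,\tau,\hat\tau$. If $\hat\tau\ge\tau$, it is an absolute multiple of $B(G+L)\hat\tau$.

(c) For every set of corrupted agents, the first $T$ epochs are $4T/(Nh)$-private.

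In particular, suppose $Nh\rho\ge4$. Stop after $\lfloor Nh\rho/4\rfloor$ epochs and return a uniformly chosen iterate $\hat\theta$. This procedure is $\rho$-private and satisfies

$$\mathbb E\chi(\hat\theta)=\tilde O\big((Nh\rho)^{-1/3}\big).$$

The dimension is absent because the privacy noise is a scalar, and it enters (3) multiplied by a vector whose norm is bounded independently of the dimension. Only the stopping time depends on $h$ and $\rho$. The next theorem shows that the trade-off cannot be improved.

**Theorem 4 (optimality).** There is an absolute constant $c>0$ with the following property. Let $I=Nh\rho+2$. Suppose no agent is corrupted and every component of the key graph has at most $h$ agents. Then there is a one-state model with $G=L=\tau=1$ and hyperrectangular $\Theta$ in which every $\rho$-private algorithm, for some rewards bounded by one, returns $\hat\theta$ with

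$$\mathbb E\chi(\hat\theta)\ge c\,I^{-1/3}(\ln I)^{-4/3}.$$

This holds even if each agent knows its own reward function and may use arbitrarily many samples and messages.

When the components have size $h$, the minimax error is therefore $\tilde\Theta((Nh\rho)^{-1/3})$. The same proofs cover pure $\varepsilon$-differential privacy, which requires $P(E)\le e^\varepsilon P'(E)$ for every event $E$.

**Corollary 5.** Suppose the key graph is connected, no agent is corrupted, and $N\varepsilon\ge4$. The minimax error under pure $\varepsilon$-differential privacy is $\tilde\Theta((N\varepsilon)^{-1/3})$.

## 5 Examples

Two examples show why the actor update of [1] had to change. Both have two agents with

$$s^i,a^i\in\{\pm1\},\qquad s^i_{t+1}=a^i_t,\qquad\pi^i(a^i)=\tfrac12(1+\theta^ia^i),\qquad\Theta=[-\tfrac12,\tfrac12]^2.$$

The score $\eta^i=a^i/(1+\theta^ia^i)$ satisfies $\mathbb E\eta^i=0$ and $\mathbb E[a^i\eta^i]=1$. The ODE of [1] is the projection of the field $\mathbb E[\delta\eta]$, where $\delta$ is the team-average TD error.

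**The ODE can select the worst policy.** Let $r^1=-a^1/2$ and $r^2=s^1$, with tabular local critics. In stationarity, each agent's reward and next local state are independent of its current local state. Both limiting critics are therefore constant, and the first component of the field is $-1/4$. Every stationary point has $\theta^1=-1/2$, which minimizes $J=\theta^1/(4(1-\gamma))$. By Theorem 3, Algorithm 1 has $\theta^1_n\to1/2$.

**The iterates need not approach the stationary points of the ODE.** The proof of [1, Theorem 4] treats the field as a gradient. It need not be one, and that theorem fails as stated.

Let $r^1=2a^1s^2$ and $r^2=-2a^2s^1$. Use the constant feature $1$, zero initial critics, critic steps $(t+1)^{-2/3}$, and actor steps $c_t=c_0/(t+1)$. All assumptions of [1] hold. The critics remain bounded by $2/(1-\gamma)$, so the updates $U_t=\delta_t\eta_t$ are bounded.

Let $\mathcal G_t$ be the history before $a_t$ is drawn, and let $Q(u,v)=(v,-u)$. Then $\mathbb E[U_t|\mathcal G_t]=Qs_t$ and $\mathbb E[U_t|\mathcal G_{t-1}]=Q\theta_{t-1}$. The field is the rotation $Q\theta$, whose only interior stationary point is $0$. While the projection is inactive, $\theta_{t+K+1}=\theta_{t+K}+c_tU_t$. Hence, for $t\ge1$,

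$$\|\theta_{t+K+1}\|^2-\|\theta_{t+K}\|^2=2c_t\langle\theta_{t-1},U_t\rangle+O_K(c_t^2).$$

The inner product is $\mathcal G_{t+1}$-measurable and has mean zero given $\mathcal G_{t-1}$. Its weighted sums over even and over odd $t$ are therefore martingales with variance $O(c_0^2)$.

Start at $\|\theta_0\|=1/4$ and take $c_0$ small. By Doob's inequality and induction on $t$, with probability at least $1/2$ the projection is never active and $1/8\le\|\theta_t\|\le3/8$ for all $t$. This annulus contains no stationary point of the ODE.

## 6 Conclusion and future work

Noisy TD error aggregation reaches stationary points of the true team objective under delays and dropouts. At each accuracy, its privacy cost is the smallest possible in the worst case, up to logarithms. The guarantee is first-order stationarity for each agent and does not imply local or global optimality. Our lower bounds cover concentrated and pure differential privacy. We leave open whether $(\varepsilon,\delta)$-privacy with polynomially small $\delta$ permits a better exponent.

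## Appendix A Stochastic Approximation

For a random vector $W$, write $\|W\|_q=(\mathbb E\|W\|^q)^{1/q}$. Let $q\ge2$, and let $W_m$ be martingale differences in a Euclidean space of any dimension. Burkholder's inequality [19], followed by Minkowski's inequality, gives

$$\Big\|\sum_mW_m\Big\|_q\le(q-1)\Big(\sum_m\|W_m\|_q^2\Big)^{1/2}.\tag{4}$$

**Lemma 6.** Let $q=2+\ln N$. For $i=1,\dots,N$, suppose that

$$e^i_n=(1-\beta_n)e^i_{n-1}+W^i_n+\zeta^i_n,$$

where $(W^i_n)_n$ are martingale differences, $\|W^i_n\|_q\le v_n\beta_n$ with $v_n$ nondecreasing, and $\|\zeta^i_n\|\le2b_n$. Then there are numbers $z_n\ge0$ such that

$$\mathbb E\max_i\|e^i_n\|\le3qv_nn^{-1/3}+z_n,\qquad\sum_{n\ge1}\beta_{n+1}z_n\le2\sum_{n\ge1}b_n.$$

*Proof.* Let $\Pi_{m,n}=\prod_{l=m+1}^n(1-\beta_l)$. Since $\beta_1=1$,

$$e^i_n=\sum_{m=1}^n\Pi_{m,n}(W^i_m+\zeta^i_m).$$

The inequality $\beta_n^{-1}-\beta_{n-1}^{-1}\le1$ gives $(1-\beta_n)\beta_{n-1}\le\beta_n$, and hence $(1-\beta_n)^2\beta_{n-1}+\beta_n^2\le\beta_n$. By induction, $\sum_m\Pi_{m,n}^2\beta_m^2\le\beta_n$.

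By (4), the martingale part has $L^q$ norm at most $qv_n\sqrt{\beta_n}$. Taking the maximum over $i$ costs a factor $N^{1/q}\le3$.

The remaining part is at most $z_n$, where $z_0=0$ and $z_n=(1-\beta_n)z_{n-1}+2b_n$. Summing $\beta_nz_{n-1}=z_{n-1}-z_n+2b_n$ proves the last claim. $\square$

**Lemma 7.** Let $\chi\ge0$ be continuous on a compact set containing $(\theta_n)$. Suppose $\|\theta_{n+1}-\theta_n\|\le\alpha_{n+1}$, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_{n+1}\chi(\theta_n)<\infty$. Then $\chi(\theta_n)\to0$.

*Proof.* Fix $\eta>0$, and choose $r>0$ such that $\chi$ changes by at most $\eta$ over distance $r$. If $\chi(\theta_n)\ge2\eta$, then $\chi$ stays at least $\eta$ until the subsequent step sizes sum to more than $r$. The tail of the series from $n$ is then at least $\eta r$. This can hold for only finitely many $n$. $\square$

## Appendix B Proofs of Convergence Theorems

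### B.1 Proof of Lemma 2

Let $f_t$ be the average over agents of the summand in (1). It is a fixed function of $(s_t,a_t,s_{t+1})$, is bounded by $B$, and has stationary mean $J(\theta)$. Let $\psi_t$ be the score of agent $i$ at time $t$. Put

$$\kappa=2^{-1/\tau},\qquad\Gamma_m(s)=\mathbb E_\theta[\psi_0f_m\mid s_0=s].$$

For $m\ge1$, the function $\mathbb E_\theta[f_m|s_1]$ has oscillation at most $2B\,2^{-\lfloor(m-1)/\tau\rfloor}\le4B\kappa^m$. Since $\mathbb E_\theta[\psi_0|s_0]=0$, we may subtract the midpoint of its range. This gives $\|\Gamma_m(s)\|\le2BG\kappa^m$, which also holds for $m=0$.

The likelihood-ratio formula and the Markov property give

$$\nabla_i\mathbb E_\theta f_t=\sum_{m=0}^t\mathbb E_\theta\Gamma_m(s_{t-m}).$$

The law of $s_{t-m}$ is within $2\kappa^{t-m}$ of $d_\theta$ in total variation. Replacing it by $d_\theta$ therefore changes each term by at most $8BG\kappa^t$. Using $1/(1-\kappa)\le2\tau$ for the terms with $m>t$, we obtain

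$$\Big\|\nabla_i\mathbb E_\theta f_t-\sum_{m\ge0}\mathbb E_{d_\theta}\Gamma_m\Big\|\le BG\big(8(t+1)+4\tau\big)\kappa^t.$$

Thus the continuous gradients converge uniformly on $\Theta$, while $\mathbb E_\theta f_t\to J(\theta)$. Their limit is therefore $\nabla_iJ$, and it is continuous. Averaging over $H_n\le t<2H_n$ proves the lemma. $\square$

### B.2 Proof of Theorem 3

**Size of the increments.** Only one block moves in epoch $n$, by at most $\alpha_n$. Hence $|\ln w_n|\le2H_nG\alpha_n\le\beta_n$, which implies

$$|1-w_n|\le2\beta_n,\qquad1-2\beta_n\le(1-\beta_n)w_n\le1.$$

With $\sigma_n=(L+4G)H_n$, it follows that

$$\|Y^i_n\|\le2H_nL\alpha_n+4H_nG\beta_n\le\sigma_n\beta_n.\tag{5}$$

The same bound holds for $Z^i_n(\theta^i_n)-w_nZ^i_n(\theta^i_{n-1})$. It also holds when $\theta_n$ is replaced by any $\theta'$ on the segment from $\theta_{n-1}$ to $\theta_n$.

By a change of measure, $\nabla_iF_n(\theta')-\nabla_iF_n(\theta_{n-1})$ is the mean under $\pi_{\theta'}$ of this vector times $\frac1N\sum_jX^j_n$. Lemma 2 then gives

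$$\|\nabla_iJ(\theta')-\nabla_iJ(\theta_{n-1})\|\le B\sigma_n\beta_n+2b_n.\tag{6}$$

**Tracking error.** Let $\mathcal F_n$ be the history before rollout $n$. By Lemma 1 and the same change of measure,

$$\mathbb E[\bar X_nY^i_n|\mathcal F_n]=\nabla_iF_n(\theta_n)-(1-\beta_n)\nabla_iF_n(\theta_{n-1}).$$

By Lemma 2, the error $e^i_n=g^i_n-\nabla_iJ(\theta_n)$ therefore obeys the recursion of Lemma 6, with

$$W^i_n=\bar X_nY^i_n-\mathbb E[\bar X_nY^i_n|\mathcal F_n].$$

A standard Gaussian has $L^q$ norm at most $\sqrt q$, so $\|\bar X_n\|_q\le2B\sqrt q$. By (5), we may take $v_n=4B\sqrt q\,\sigma_n$. Writing $E_n=\max_i\|e^i_n\|$, we get

$$\mathbb EE_n\le12Bq^{3/2}\sigma_nn^{-1/3}+z_n.\tag{7}$$

**Ascent.** Let $j$ and $y$ be the agent and direction chosen in epoch $n+1$. The selection rule gives $\langle g^j_n,y\rangle\ge\chi(\theta_n)-E_n$, so $\langle\nabla_jJ(\theta_n),y\rangle\ge\chi(\theta_n)-2E_n$. Integrating along the step and using (6),

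$$J(\theta_{n+1})-J(\theta_n)\ge\alpha_{n+1}\big(\chi(\theta_n)-2E_n-B\sigma_{n+1}\beta_{n+1}-2b_{n+1}\big).\tag{8}$$

The sequence $\alpha_n$ decreases, and

$$\alpha_n\le\frac{\beta_n}{2G\hat\tau},\qquad\alpha_n\sigma_nn^{-1/3}=\frac{L+4G}{2G\,n\ell_n^2}.$$

The last expression is summable. So is $b_n$, because $2^{-\ell_n^2/\tau}$ decays faster than every power of $n$. We sum (8), using (7) and $|J|\le B$. For an absolute constant $C_1$, this gives

$$\sum_{n\ge1}\alpha_{n+1}\mathbb E\chi(\theta_n)\le\frac{C_1}{G\hat\tau}\Big(B(G+L)\hat\tau q^{3/2}+\sum_nb_n\Big)<\infty.\tag{9}$$

**Part (b).** Keep the first $T$ terms of (9) and divide by

$$T\alpha_{T+1}=\frac{T(T+1)^{-2/3}}{2G\hat\tau\ell_{T+1}^4}.$$

This gives the stated bound. If $\hat\tau\ge\tau$, then $b_n\le20BG\hat\tau\ell_n^22^{-\ell_n^2}$, whose sum is an absolute multiple of $BG\hat\tau$.

**Part (a).** We first check that $\chi$ is continuous. Let $y\in\mathcal Y^i(\theta)$ and $r=\|\theta^i-\tilde\theta^i\|$. By convexity, $(\theta^i+y-\tilde\theta^i)/(1+r)$ belongs to $\mathcal Y^i(\tilde\theta)$, and it lies within $2r$ of $y$. Continuity of $\nabla J$ now gives continuity of $\chi$.

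By (9), $\sum_n\alpha_{n+1}\chi(\theta_n)<\infty$ with probability one. Since $\sum_n\alpha_n=\infty$, Lemma 7 gives $\chi(\theta_n)\to0$. Compactness gives convergence to the set $\{\chi=0\}$.

**Part (c).** Consider two problems that differ only at an honest agent $j$, and reveal the view in time order.

The quantities $w_n$, $g^i_n$, $\theta^i_n$ and the values broadcast in step 1 are functions of the trajectory and the messages (2). These functions are the same in both problems, because every actor, including that of agent $j$, uses rewards only through $\bar X_n$. The conditional laws of actions, transitions, deliveries and the corrupted agents' data are also the same.

The only remaining part of the view is the vector $(\mu^i_n)_i$ in each epoch. Given the preceding view, the inputs $X^i_n$ are determined in each problem, and they agree for $i\ne j$. Lemma 1 bounds the conditional divergence by $4\lambda/(Nh)$. Composition over $T$ epochs completes the proof. $\square$

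## Appendix C Lower Bound

### C.1 A policy class whose stationary points reveal the reward

**Lemma 8.** There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $k$. Put $\Lambda=\ln k$ and $M=\lfloor\sqrt k/(10^5\Lambda)\rfloor$. There are a one-state policy class with $G=L=1$ on a hyperrectangle in $\mathbb R^{Mk}$, and at least $e^{Mk/32}$ reward functions bounded by one, whose sets

$$\{\theta:\chi(\theta)<c_1/(\Lambda\sqrt k)\}$$

are pairwise disjoint.

*Proof.* The parameter has $M$ blocks, and the reward hides one codeword for each block. One part of the objective guides the first undecided block toward its codeword. A second part pushes every block away from wrong codewords.

*The code.* Let $\mathcal C\subset\{\pm k^{-1/2}\}^k$ be a maximal set whose distinct elements have inner product at most $1/4$. By Hoeffding's inequality, each codeword excludes at most a fraction $e^{-k/32}$ of the points. Hence $|\mathcal C|\ge e^{k/32}$.

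The cube $\mathcal X=[-k^{-1/2},k^{-1/2}]^k$ lies in the unit ball. Distinct codewords satisfy $\|c+c'\|\le\sqrt{2.5}<1.6$. So each $x\in\mathcal X$ has $\langle x,c\rangle\ge0.8$ for at most one $c\in\mathcal C$.

Fix smooth nondecreasing functions $\varphi_1,\varphi_2:\mathbb R\to[0,1]$ such that

- $\varphi_1=0$ on $(-\infty,0.8]$, and $\varphi_1'\ge1$ on $[0.85,1]$;
- $\varphi_2=0$ on $(-\infty,0.85]$, $\varphi_2=1$ on $[0.9,\infty)$, and $\varphi_2'\le40$.

For $x=(x_1,\dots,x_M)\in\mathcal X^M$, define

$$u_l=1-\sum_{c\in\mathcal C}\varphi_2(\langle x_l,c\rangle),\qquad\omega_l=\Lambda\Big(u_l-3\sqrt{1+\textstyle\sum_{m<l}u_m^2}\Big),\qquad p_l=\frac{e^{\omega_l}}{\sum_me^{\omega_m}}.$$

*The policy.* An action consists of two independent triples $(l,j,b)$ and $(l',j',b')$. The indices $j$ and $j'$ are uniform on $\{1,\dots,k\}$.

In the first triple, $l$ has law $p$, and $b=\pm1$ has conditional probability $(1+bx_{l,j})/2$.

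In the second triple, $l'$ is uniform on $\{1,\dots,M\}$. The value $b'=\pm1$ has conditional probability

$$\frac14\Big(1+\sum_{c:\ \sqrt k\,c_{j'}=b'}\varphi_1(\langle x_{l'},c\rangle)\Big),$$

and $b'=0$ otherwise.

*Regularity.* Near any point, each sum over $\mathcal C$ has at most one nonzero term. The conditional probabilities of $b$ and $b'$ are at least $1/4$, and their gradients and Hessians in $x$ have norm $O(1)$.

Each $u_l$ depends on its own block only and has gradient and Hessian of norm $O(1)$. As a function of $u$, each $\omega_l$ has gradient norm at most $4\Lambda$ and Hessian norm at most $3\Lambda$. The derivatives of $u$ are block diagonal, so the chain rule gives $\|\nabla_x\omega_l\|=O(\Lambda)$ and $\|\nabla_x^2\omega_l\|=O(\Lambda)$. Moreover,

$$\nabla\log p_l=\nabla\omega_l-\mathbb E_p\nabla\omega,\qquad\nabla^2\log p_l=\nabla^2\omega_l-\mathbb E_p\nabla^2\omega-\operatorname{Cov}_p(\nabla\omega).$$

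The log-policy thus has gradient $O(\Lambda)$ and Hessian $O(\Lambda^2)$, with absolute constants. Set $\theta=C_0\Lambda x$ for a large absolute constant $C_0$. Then $G=L=1$ is valid, and $\Theta=C_0\Lambda\mathcal X^M$ is a hyperrectangle.

*The rewards.* For $\xi\in\mathcal C^M$, let

$$r_\xi=\tfrac13\big(b\sqrt k\,\xi_{l,j}+b'\sqrt k\,\xi_{l',j'}-|b'|/2\big)\in[-1,1].$$

Taking expectations gives $3(1-\gamma)J=\Phi-\frac14$, where

$$\Phi(x)=\frac1{\sqrt k}\sum_lp_l\langle x_l,\xi_l\rangle+\frac1{4M}\sum_lA_l,\qquad A_l=\sum_c\varphi_1(\langle x_l,c\rangle)\big(\langle c,\xi_l\rangle-\tfrac12\big).$$

Call block $l$ *solved* if $\langle x_l,\xi_l\rangle>0.9$, *free* if $\langle x_l,c\rangle<0.85$ for every $c$, and *pending* otherwise. Let $\partial_l$ be the derivative in block $l$ along $\xi_l-x_l$. Then

$$\partial_l\Phi=\frac{p_l(1-\langle x_l,\xi_l\rangle)}{\sqrt k}+\frac1{\sqrt k}\sum_m(\partial_lp_m)\langle x_m,\xi_m\rangle+\frac{\partial_lA_l}{4M}.\tag{10}$$

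The first term is nonnegative. For the third, we have

$$\partial_lA_l=\sum_c\varphi_1'(\langle x_l,c\rangle)\big(\langle c,\xi_l\rangle-\tfrac12\big)\big(\langle c,\xi_l\rangle-\langle c,x_l\rangle\big).$$

Only a codeword with $\langle x_l,c\rangle\ge0.8$ contributes. If $c=\xi_l$, the last two factors have product $(1-\langle x_l,\xi_l\rangle)/2$. If $c\ne\xi_l$, both are negative and their product is at least $0.25\cdot0.55$. Hence $\partial_lA_l\ge0$ always, and $\partial_lA_l\ge1/20$ when block $l$ is pending.

*Case 1: some block $l$ is pending.* We have $|\partial_lu_l|\le80$, so $|\partial_l\omega_m|\le240\Lambda$ for every $m$. It follows that $\sum_m|\partial_lp_m|\le480\Lambda$. By (10) and the choice of $M$,

$$\partial_l\Phi\ge\frac1{80M}-\frac{480\Lambda}{\sqrt k}\ge\frac1{\sqrt k}.$$

*Case 2: no block is pending, and some block is free.* Here $u_m=0$ on solved blocks and $u_m=1$ on free blocks. Let $l$ be the first free block. Then $\omega_l=-2\Lambda$. Earlier blocks have $\omega_m=-3\Lambda$, and later blocks have $\omega_m\le(1-3\sqrt2)\Lambda\le-3\Lambda$. Since $M\le e^\Lambda$, we get $p_l\ge1/2$.

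The function $u_l$ is locally constant at a free block, so the middle term of (10) vanishes. Therefore

$$\partial_l\Phi\ge\frac{0.15}{2\sqrt k}\ge\frac1{20\sqrt k}.$$

In either case, the direction equal to $(\xi_l-x_l)/2$ in block $l$ and zero elsewhere has norm at most one and is feasible at $\theta$. Hence

$$\chi(\theta)\ge\frac{\partial_l\Phi}{6C_0\Lambda}\ge\frac1{120C_0\Lambda\sqrt k}.$$

If $\chi(\theta)$ is below this threshold, every block is solved. Then $\xi_l$ is the unique codeword with $\langle x_l,\xi_l\rangle>0.9$, so $\theta$ determines $\xi$. $\square$

### C.2 Proof of Theorem 4

Give agent 1 the policy class of Lemma 8. Give every other agent a single action and a dummy parameter. Let $P_\xi$ be the law of the view when all agents have reward $r_\xi$, and let $P_0$ be its law when all rewards are zero.

For a component $\mathcal K$ of the key graph, let $P_\xi^{\mathcal K}$ be the law when the agents in $\mathcal K$ have reward zero and the others have $r_\xi$. Group privacy, with $\lambda\downarrow1$, gives

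$$\mathrm{KL}(P_\xi\|P^{\mathcal K}_\xi)\le|\mathcal K|^2\rho.$$

List the view as a sequence of public outputs, each of which is a public coin or is produced by one component. Different components have independent secret randomness. They learn about each other only through these outputs, since observed rewards are functions of the public actions. So the conditional law of a component's next output, given the earlier outputs, depends only on the reward functions inside that component.

Expand $\mathrm{KL}(P_\xi\|P_0)$ by the chain rule. The terms belonging to $\mathcal K$ are exactly the terms that remain in the expansion of $\mathrm{KL}(P_\xi\|P_\xi^{\mathcal K})$, because both expansions average over $P_\xi$. Hence

$$\mathrm{KL}(P_\xi\|P_0)=\sum_{\mathcal K}\mathrm{KL}(P_\xi\|P^{\mathcal K}_\xi)\le\rho\sum_{\mathcal K}|\mathcal K|^2\le Nh\rho.\tag{11}$$

Draw $\xi$ uniformly from $\mathcal C^M$. By (11), the mutual information between $\xi$ and the view is at most $Nh\rho$. Choose $k=\lceil C_2(I\ln I)^{2/3}\rceil$, where the absolute constant $C_2$ is large enough that Lemma 8 applies and $Mk/32\ge2I$. By Fano's inequality, the probability of recovering $\xi$ from the view is at most

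$$\frac{Nh\rho+\ln2}{Mk/32}\le\frac12.$$

The output $\hat\theta$ belongs to the view, and it determines $\xi$ whenever $\chi(\hat\theta)<c_1/(\Lambda\sqrt k)$. So for some $\xi$,

$$\mathbb E\chi(\hat\theta)\ge\frac{c_1}{2\sqrt k\,\ln k}\ge c\,I^{-1/3}(\ln I)^{-4/3}.\qquad\square$$

### C.3 Proof of Corollary 5

For the upper bound, modify (2). Let $\nu^1_n$ be Laplace with scale $NB$, set the other noises to zero, and let the masks be Laplace with scale $N^2B$. A change $\Delta$ in $X^j_n$ is reproduced by shifting $\nu^1_n$ and the masks on a path from agent 1 to agent $j$, each by $|\Delta|\le2B$ in magnitude. The privacy loss per epoch is therefore at most

$$\frac2N+\frac{2(N-1)}{N^2}\le\frac4N.$$

These losses add, so we may run $\lfloor N\varepsilon/4\rfloor$ epochs. The noise in $\bar X_n$ is Laplace with scale $B$, which gives $\|\bar X_n\|_q\le2Bq$. The proof of Theorem 3(b) then applies with $\ln^2(2N)$ in place of $\ln^{3/2}(2N)$.

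For the lower bound, changing the $N$ rewards one at a time gives $\mathrm{KL}(P_\xi\|P_0)\le N\varepsilon$. Use this in place of (11), with $I=N\varepsilon+2$. $\square$
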